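\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\title{Unscented Kalman Inversion:\\ Convergence Where Exact Gaussian Integration Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unscented Kalman inversion (UKI) of~\cite{HH} doubles its covariance before each update and evaluates Gaussian integrals by a very low order rule. We ask whether it would do better with exact integrals, and find that it can do much worse. If the forward map has a log-amplitude parameter, exact integration makes the covariance blow up once the initial conditional variance of that parameter exceeds $0.6282\ldots$, whatever the dimension, the data and the noise. This constant is sharp. In contrast, the UKI converges exponentially from every sufficiently wide initial covariance, in any dimension and at any noise level, for injective maps that are linear up to one convex term and meet mild side conditions. With one parameter it converges from every initial condition. The reason is that it maintains an ellipsoid containing the solution. Among positive symmetric one-dimensional rules and all inflation factors, only the modified unscented transform with covariance doubling is both enclosing and stable. Under doubling, every such rule of degree six or more is unstable. For the two-parameter elliptic benchmark of~\cite{HH}, with its published initialization, we prove that the UKI converges and that the exact iteration diverges.
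\end{abstract}

\section{Introduction}
Calibrating a simulator often means estimating $\theta\in\R^{N_\theta}$ from data
\begin{equation}\label{eq:ip}
y=\G(\theta)+\eta\in\R^{N_y},\qquad \eta\sim\N(0,\Sigma_\eta),\quad \Sigma_\eta\succ0,
\end{equation}
when $\G$ can be evaluated but not differentiated. Kalman inversion does this by feeding the same data repeatedly to a Gaussian filter for the artificial system
\begin{equation*}
\theta_{n+1}=\theta_n+\omega_{n+1},\qquad y_{n+1}=\G(\theta_{n+1})+\nu_{n+1},
\end{equation*}
whose noises have covariances $\Sigma_\omega$ and $\Sigma_\nu$. Let $\N(m_n,C_n)$ be the filter state. Huang and Huang~\cite{HH} proposed $\Sigma_\omega=C_n$ and $\Sigma_\nu=2\Sigma_\eta$. For well-posed linear problems they showed that the state then tends to the flat-prior posterior from any initial condition.

For nonlinear problems their construction has two stages. A conceptual algorithm is first written in terms of Gaussian integrals. The UKI then replaces these integrals by the modified unscented transform~\cite{HSS}, which approximates $\E\,\G(\theta)$ by $\G(\E\theta)$ and is inexact even for quadratic maps. One would expect the second stage to trade reliability for speed. This paper examines that expectation:
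\begin{quote}
\emph{Does the UKI converge in spite of its quadrature error, or because of it?}
\end{quote}
We show that on the convex model problems of~\cite{HH}, and on related problems of any dimension, convergence from a wide initial covariance is due to the quadrature rule.

\subsection{Literature Review}
Exponential convergence of inflated Kalman inversion is proved for linear maps in~\cite{HH}, with a Gaussian prior and a general inflation factor in~\cite{HHRS}, and for finite ensembles in~\cite{CHMW}. See~\cite{CRS} for a survey. The nonlinear theory in~\cite{HH} identifies the stationary point of the extended Kalman inversion and treats the UKI by analogy. It does not show that this point is reached. Chada and Tong~\cite{CT} prove nonlinear convergence for a different scheme, with varying step sizes and additive inflation. We know of no earlier convergence theorem for the UKI of~\cite{HH} that allows strong nonlinearity and an arbitrarily wide initial covariance.

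A moment-matching update is a linear regression whose residual acts as additional noise~\cite{LBD}, and it can use precise nonlinear data poorly~\cite{MG}. The closest observation to ours concerns the iterated posterior linearization filter~\cite{GSMS}. Raitoharju et al.~\cite{RSGP} report an example in which that filter converges with unscented integration and fails with Monte Carlo integration. The effect of the residual covariance on the robustness of nonlinear filters is studied in~\cite{JLTM}.

Our proofs borrow three ideas. Writing a sigma-point update through first and second differences goes back to~\cite{NPR}. The Mahalanobis error is the usual Lyapunov function for extended Kalman filters~\cite{RGYU}. Reading a Kalman-type recursion as an ellipsoidal enclosure is the basis of set-membership estimation~\cite{Sch,BR}. Nonlinear set-membership filters such as~\cite{Cal} are designed around a bound on the linearization error. We show that, under convexity, the unmodified UKI already contains such a bound.

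\subsection{Our Contributions}
\begin{itemize}
\item We give a sharp, data-independent threshold for blow-up of the exact iteration (Theorem~\ref{th:exact}). We also show that it diverges for a convex bi-Lipschitz map (Theorem~\ref{th:lip}).
\item We prove that the UKI converges from all sufficiently wide initial covariances for maps with one convex term, and from all initial conditions when $N_\theta=1$ (Theorem~\ref{th:uki}). Convergence of the mean needs no smoothness and no smallness of the noise or of the nonlinearity.
\item We prove an order barrier for stable quadrature, and characterize the rule and inflation factor of~\cite{HH} (Theorem~\ref{th:rigid}).
\item We determine the behavior of both iterations on the two-parameter benchmark of~\cite{HH} (Theorem~\ref{th:bench}).
\end{itemize}
Section~\ref{sec:alg} defines the iterations, Section~\ref{sec:theory} states the general results, and Section~\ref{sec:app} applies them. The appendices contain the proofs.

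\section{The Algorithm}\label{sec:alg}
Throughout, $C_0\succ0$, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

\subsection{Gaussian Approximation}
Fix an inflation factor $\alpha>1$ and set $\Sigma_\omega=(\alpha-1)C_n$ and $\Sigma_\nu=\frac{\alpha}{\alpha-1}\Sigma_\eta$. The choice in~\cite{HH} is $\alpha=2$. For $\theta\sim\N(m_n,\alpha C_n)$ let
\begin{equation}\label{eq:moments}
\widehat y=\E\,\G(\theta),\qquad C^{\theta p}=\Cov[\theta,\G(\theta)],\qquad C^{pp}=\Cov[\G(\theta)]+\Sigma_\nu,
\end{equation}
and update
\begin{equation}\label{eq:update}
m_{n+1}=m_n+C^{\theta p}(C^{pp})^{-1}(y-\widehat y),\qquad
C_{n+1}=\alpha C_n-C^{\theta p}(C^{pp})^{-1}(C^{\theta p})^T .
\end{equation}
We call \eqref{eq:moments}--\eqref{eq:update} the \emph{exact iteration}. Whenever we use it, $\G$ is assumed square integrable under every nondegenerate Gaussian.

\subsection{Unscented Kalman Inversion (UKI)}
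Let $\alpha=2$ and $c^2=\min\{N_\theta,4\}$, and rescale
\[
H_n=2c^2C_n,\qquad \Gamma=2c^2\Sigma_\eta .
\]
Let $D$ be the lower triangular Cholesky factor of $H_n$, with columns $D_j$. The UKI takes $\widehat y=\G(m_n)$. It computes the covariances in \eqref{eq:moments} about $(m_n,\G(m_n))$ from the sigma points $m_n\pm D_j$, each of weight $1/(2c^2)$. Define matrices $A$ and $B$ through their columns by
\[
\G(m_n\pm D_j)-\G(m_n)=\pm A_j+B_j .
\]
Then $c^2C^{\theta p}=DA^T$ and $c^2C^{pp}=S:=AA^T+BB^T+\Gamma$, so the UKI reads
\begin{equation}\label{eq:uki}
m_{n+1}=m_n+DA^TS^{-1}\bigl(y-\G(m_n)\bigr),\qquad H_{n+1}=2\bigl(H_n-DA^TS^{-1}AD^T\bigr).
\end{equation}

\subsection{Other Quadrature Rules}
For $N_\theta=N_y=1$ both iterations belong to one family.

\begin{definition}\label{def:scheme}
Let $\mu$ be a symmetric probability measure on $\R$ with unit variance and all exponential moments finite. Put $h=\sqrt{\alpha C_n}$ and $g(z)=\G(m_n+hz)$. A \emph{scheme} is the update \eqref{eq:update} with
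\[
C^{\theta p}=h\int z\,g\,d\mu,\qquad C^{pp}=\int(g-\widehat y)^2d\mu+\Sigma_\nu .
\]
It is \emph{standard} if $\widehat y=\int g\,d\mu$ and \emph{centered} if $\widehat y=g(0)$.
\end{definition}

The exact iteration and its Gauss--Hermite discretizations are standard schemes. The UKI with spread $c\ge1$ is the centered scheme with $\alpha=2$ and
\[
\mu_c=(1-c^{-2})\delta_0+\tfrac12c^{-2}(\delta_c+\delta_{-c}).
\]

\section{Theoretical Insights}\label{sec:theory}

\subsection{Exact Integration}
We call $q\ne0$ a \emph{log-amplitude direction} of $\G$ if there are maps $\G_0,\G_1$ with
\begin{equation}\label{eq:amp}
\G(\theta+tq)=\G_0(\theta)+e^t\G_1(\theta)\qquad\text{for all }\theta\in\R^{N_\theta},\ t\in\R .
\end{equation}
A Darcy problem with Dirichlet data and linear pressure observations has such a direction whenever the log-permeability expansion contains the constant mode. Indeed, multiplying the permeability by $e^{-t}$ leaves the boundary-driven part of the pressure unchanged and multiplies the source-driven part by $e^t$.

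The conditional variance along $q$ is $v_n=1/(q^TC_n^{-1}q)$, and $C_n\succeq v_nqq^T$. Let $\chi(s)=s/(e^s-1)$, which decreases from $1$ to $0$, and define $v_*(\alpha)$ by $\chi(\alpha v_*)=1-1/\alpha$. Thus $v_*(2)=0.6282\ldots$ is the positive root of $e^{2v}=1+4v$.

\begin{theorem}\label{th:exact}
Assume \eqref{eq:amp}. For all $N_\theta$, $N_y$, $y$, $\Sigma_\eta$ and $m_0$, the exact iteration satisfies
\begin{equation}\label{eq:vrec}
v_{n+1}\ge\alpha v_n\bigl(1-\chi(\alpha v_n)\bigr).
\end{equation}
If $v_0>v_*(\alpha)$, then $\inf_n\alpha^{-n}v_n>0$. The threshold is sharp: for $\G(\theta)=e^\theta$, $y=1$, any $m_0$ and any $C_0<v_*(\alpha)$, the sequence $C_n$ is bounded when $\Sigma_\eta$ is small enough.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Since $C_n\preceq\alpha^nC_0$, the covariance then grows at the rate it would have with no data.

\begin{remark}\label{rem:prior}
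A prior prevents blow-up but not the loss of information. As in~\cite{HHRS}, take $\alpha=2$, replace $\G(\theta)$ by $(\G(\theta),\theta)$, and replace $\Sigma_\eta$ by $\diag(\Sigma_\eta,\Sigma_0)$. If $q^T\Sigma_0^{-1}q\le1/2$ and $v_0\ge1$, then $v_n\ge1$ for all $n$, however small $\Sigma_\eta$ is. This is also proved in Appendix~\ref{app:exact}.
\end{remark}

Divergence requires neither an unbounded derivative nor an improper posterior.

\begin{theorem}\label{th:lip}
There is $\delta>0$ such that the following holds for $\G(\theta)=\max\{\theta,0\}+\delta\theta$ and $\alpha=2$. For all $y$, $\Sigma_\eta$, $m_0$ and all sufficiently large $C_0$, the exact iteration has $C_n\to\infty$ and $m_n\to-\infty$ exponentially fast.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lip}.\end{proof}

\subsection{The Modified Unscented Transform}

\begin{assumption}\label{as}
Let $N_y=N_\theta$ and $y=\G(\theta_*)$. We assume:
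\begin{enumerate}
\item $\G(\theta)=M\theta+f(\theta)w$ is injective. Here $M$ is a matrix, $w\ne0$ is a vector, and $f:\R^{N_\theta}\to\R$ is convex and depends only on the first $k$ coordinates, $1\le k\le N_\theta$.
\item The line $\{q:Mq\in\R w\}$ is spanned by a vector $q$ with nonzero first coordinate.
\item For each $r>0$ there is $K$ such that
\[
\|\G(\theta')-\G(\theta)\|\le K(1+\|\G(\theta)\|)\,\|\theta'-\theta\|
\]
whenever $\theta,\theta'$ have the same first coordinate and lie within distance $r$ of $\theta_*+\R q$.
\end{enumerate}
\end{assumption}

Item 1 forces the set in item 2 to be a line (Appendix~\ref{app:normal}). Item 2 can therefore be arranged by relabeling the parameters, possibly increasing $k$. Item 3 holds if $k=1$, if $\G$ is Lipschitz, or if $\G$ is $C^1$ with $\|d\G\|\le K(1+\|\G\|)$. For $N_\theta=1$ the three items say only that $\G$ is strictly monotone and either convex or concave.

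We measure the error by
\[
Z_n=(m_n-\theta_*)^TH_n^{-1}(m_n-\theta_*).
\]
Thus $Z_n\le1$ means that the ellipsoid through the sigma points contains $\theta_*$.

\begin{theorem}\label{th:uki}
Let Assumption~\ref{as} hold, and let $\Sigma_\eta\succ0$ be arbitrary. Suppose that the UKI satisfies
\begin{equation}\label{eq:enter}
Z_{n_0}\le1/k\qquad\text{for some }n_0\ge0 .
\end{equation}
\begin{enumerate}
\item[(i)] The sequence $Z_n$ is nonincreasing for $n\ge n_0$.
\item[(ii)] The covariances $C_n$ are bounded, and $Z_n\to0$ and $m_n\to\theta_*$ exponentially fast.
\item[(iii)] Let $\G$ be differentiable at $\theta_*$, and let $\Sigma_\eta=\epsilon^2\Sigma$ with $\Sigma$ fixed. Put $C_*=(d\G(\theta_*)^T\Sigma_\eta^{-1}d\G(\theta_*))^{-1}$. Then
\[
\limsup_{n\to\infty}\|C_*^{-1/2}C_nC_*^{-1/2}-\I\|=o(1)\qquad(\epsilon\to0),
\]
uniformly over initial conditions satisfying \eqref{eq:enter}. The right side is $\mathcal O(\epsilon)$ if $d\G$ is Lipschitz near $\theta_*$.
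\end{enumerate}
If $N_\theta=1$, then \eqref{eq:enter} holds for every initial condition. All these statements hold for any spread $c>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:uki}.\end{proof}

For any $m_0$, condition \eqref{eq:enter} holds with $n_0=0$ once $C_0\succeq\frac{k}{2c^2}\|m_0-\theta_*\|^2\,\I$. So when both theorems apply, widening $C_0$ guarantees convergence of the UKI and divergence of the exact iteration. The matrix $C_*$ is the stationary covariance found in~\cite{HH} for the extended Kalman inversion.

\begin{remark}
Part (i) fails at every radius for maps with two convex terms. Consider the bi-Lipschitz map $\G(\theta)=(\theta_1+\frac12|\theta_1|,\ \theta_2+(|\theta_1|-\frac12)_+)$. Take $m_0=0$, $H_0=\I$ and $\theta_*=(z,0)$ with $0<z<\frac12$, so that $Z_0=z^2$. Here $A=\I$, and $B^T\xi=0$ for $\xi=(1,-1)$. As $\Sigma_\eta\to0$, \eqref{eq:uki} gives $\xi^TH_1\xi\to0$ and $\xi^T(m_1-\theta_*)\to z/2$. Hence $Z_1\to\infty$.
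\end{remark}

\subsection{Choice of Rule and Hyperparameters}
We now isolate two properties that the UKI has by Theorem~\ref{th:uki}. Fix $\Sigma_\eta>0$.

\begin{definition}
A scheme is \emph{stable} if, for $\G=\exp$ and $y=1$, the sequence $C_n$ is bounded from every initial condition. It is \emph{enclosing} if there is $r>0$ such that, for every convex, strictly increasing, Lipschitz $\G$ and every $y=\G(\theta_*)$,
\[
\frac{(m_0-\theta_*)^2}{C_0}\le r\quad\Longrightarrow\quad\frac{(m_1-\theta_*)^2}{C_1}\le\frac{(m_0-\theta_*)^2}{C_0}.
\]
\end{definition}

\begin{theorem}\label{th:rigid}
Consider the standard and centered schemes of Definition~\ref{def:scheme}.
\begin{enumerate}
\item[(i)] If a scheme is stable and $\mu$ has the standard normal moments up to order $2j+2$, where $j\ge1$, then
\begin{equation}\label{eq:barrier}
1-\frac1\alpha\le\frac35\,\frac{(2j-1)!!}{(2j+1)^{j-1}}\le\frac35\,j\,2^{1-j}.
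\end{equation}
In particular, no stable scheme with $\alpha=2$ matches the moments up to order six.
\item[(ii)] A scheme is stable and enclosing if and only if it is centered, $\alpha=2$, and $\mu=\mu_c$ for some $c\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

Under doubling, every Gauss--Hermite rule with four or more nodes is therefore unstable. Order five is attained by the centered scheme with $\mu_{\sqrt3}$. The quantity $1-1/\alpha$ is the time step of~\cite{HHRS}, so \eqref{eq:barrier} says that the largest stable step decays exponentially with the degree of the rule.

\section{Applications}\label{sec:app}

\subsection{A 1-Parameter Model Problem}
The exponential problem of~\cite{HH} has $\G(\theta)=\exp(\theta/10)$, $\theta_*=2$ and prior $\N(1,10^2)$. By Theorem~\ref{th:uki}, the UKI mean tends to $\theta_*$ from every initial condition. The direction $q=10$ satisfies \eqref{eq:amp}, so the exact iteration with $\alpha=2$ diverges whenever $C_0>62.83$. This includes a start at the prior.

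\subsection{A 2-Parameter Model Problem}
The elliptic benchmark of~\cite{ESS}, as used in~\cite[Section~4.2]{HH}, is
\begin{equation}\label{eq:bench}
\G(\theta)=\begin{bmatrix}3/32&1/4\\3/32&3/4\end{bmatrix}\begin{bmatrix}e^{-\theta_1}\\\theta_2\end{bmatrix},\quad
y=\begin{bmatrix}27.5\\79.7\end{bmatrix},\quad \Sigma_\eta=0.1^2\I,\quad m_0=0,\quad C_0=\diag(1,100).
\end{equation}
Its solution is $\theta_*=(-\log(224/15),\,104.4)$.

\begin{theorem}\label{th:bench}
For \eqref{eq:bench}, the exact iteration with $\alpha=2$ has $\inf_n2^{-n}\|C_n\|>0$. The UKI converges exponentially to $(\theta_*,C_\infty)$, where, to five decimals,
\[
C_\infty=\begin{bmatrix}0.01270&0.02833\\0.02833&0.08000\end{bmatrix},\qquad\text{while}\qquad
C_*=\begin{bmatrix}0.01276&0.02857\\0.02857&0.08000\end{bmatrix}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bench}.\end{proof}

It is reported in~\cite{HH} that the ensemble transform Kalman inversion with $100$ particles diverges on this problem under covariance doubling. Theorem~\ref{th:bench} shows that divergence occurs here even without sampling error. It does not by itself prove divergence of the ensemble method.

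\subsection{A High-Dimensional Model Problem}
Let a porous column have log-permeability $\theta_1+\sum_{l=2}^{N_\theta}\theta_l\psi_l(x)$ with bounded modes $\psi_l$. Suppose that we observe its total resistance and the fluctuation coefficients:
\[
\G(\theta)=\Bigl(\int_0^1e^{-\theta_1-\sum_{l\ge2}\theta_l\psi_l(x)}dx,\ \theta_2,\ \dots,\ \theta_{N_\theta}\Bigr).
\]
The first component $f$ is convex and satisfies $\|\nabla f\|\le Kf$. For $y_1>0$, both \eqref{eq:amp} and Assumption~\ref{as} hold with $q=(-1,0,\dots,0)$. Hence, for any $N_\theta$, $m_0$ and $\Sigma_\eta$, the choice $C_0=\sigma^2\I$ with $\sigma$ large makes the UKI mean converge and the exact iteration blow up.

\section{Conclusion}
Far from equilibrium, the UKI and the Gaussian algorithm from which it is derived can behave in opposite ways. The exact algorithm may treat so much of the signal as regression noise that inflation outweighs the data. For maps with one convex term, the second differences of the UKI are large enough to keep the solution enclosed and small enough to keep the covariance bounded. Within the family we considered, no other rule or inflation factor does both.

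Several cases remain open. Our convergence theory does not cover several independent nonlinear terms, and so excludes the 32-parameter Darcy and Navier--Stokes examples of~\cite{HH}. For $N_\theta>1$ we do not know whether every orbit satisfies \eqref{eq:enter}. Outside the benchmark, we bound the limit points of $C_n$ but do not prove that $C_n$ converges.

\appendix

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
Let $\widehat C=\alpha C_n$ and $\theta\sim\N(m_n,\widehat C)$. Put $J=\Cov[\G(\theta),\theta]\widehat C^{-1}$, and let $\Omega$ be the covariance of the regression residual $X=\G(\theta)-\widehat y-J(\theta-m_n)$. Then $C^{pp}=J\widehat CJ^T+\Omega+\Sigma_\nu$, and the Woodbury formula gives
\begin{equation}\label{eq:info}
C_{n+1}^{-1}=\widehat C^{-1}+J^T(\Omega+\Sigma_\nu)^{-1}J .
\end{equation}

Set $s=\alpha v_n$ and $T=s\,q^T\widehat C^{-1}(\theta-m_n)$. Then $T\sim\N(0,s)$ is independent of $\theta^\circ=\theta-Tq$, and $\G(\theta)=\G_0(\theta^\circ)+e^T\G_1(\theta^\circ)$. By Fubini's theorem $\G(\theta^\circ+tq)$ is integrable for almost every $t$. Using two such values shows that $\G_0(\theta^\circ)$ and $\G_1(\theta^\circ)$ are integrable. With $g=e^{s/2}\E\,\G_1(\theta^\circ)$ we obtain
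\[
Jq=s^{-1}\Cov[\G(\theta),T]=g,\qquad \E[X\mid T]=(e^{T-s/2}-1-T)\,g .
\]
The scalar factor has variance $e^s-1-s$, so $\Omega\succeq(e^s-1-s)gg^T$. Consequently $g^T(\Omega+\Sigma_\nu)^{-1}g\le(e^s-1-s)^{-1}$, and \eqref{eq:info} yields
\begin{equation}\label{eq:prec}
\frac1{v_{n+1}}\le\frac1s+\frac1{e^s-1-s}.
\end{equation}
This is \eqref{eq:vrec}. If $v_0>v_*$, induction gives $v_{n+1}/v_n\ge\alpha(1-\chi(\alpha v_0))>1$. Thus $\sum_n\chi(\alpha v_n)<\infty$, and $\alpha^{-n}v_n\ge v_0\prod_{i\ge0}(1-\chi(\alpha v_i))>0$.

\emph{Sharpness.} Let $\G=\exp$, $y=1$ and $C_0<v_*$. With $s=\alpha C_n$ we have $\widehat y=e^{m_n+s/2}$ and
\[
m_{n+1}=m_n+\kappa(\widehat y^{-1}-1),\qquad C_{n+1}=s(1-\kappa),\qquad \kappa=\frac{s}{e^s-1+\Sigma_\nu\widehat y^{-2}}\in(0,1).
\]
If $\widehat y\le1$, then $m_{n+1}\ge m_n$. Otherwise $m_{n+1}\ge m_n-\log\widehat y=-s/2$. Moreover,
\[
C_{n+1}\le s(1-\chi(s))+\chi(s)^2\Sigma_\nu\widehat y^{-2}\le s(1-\chi(s))+\Sigma_\nu e^{-2m_n}.
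\]
Let $\underline m=\min\{m_0,-\alpha C_0/2\}$. The conditions $m_n\ge\underline m$ and $C_n\le C_0$ are then preserved provided that
\[
\Sigma_\nu e^{-2\underline m}\le C_0-\alpha C_0(1-\chi(\alpha C_0)).
\]
The right side is positive because $C_0<v_*$.

\emph{Remark~\ref{rem:prior}.} The added components are linear and have zero residual. They add $\frac12q^T\Sigma_0^{-1}q$ to the right side of \eqref{eq:prec}. For $v_n\ge1$ this gives $1/v_{n+1}\le\frac12+(e^2-3)^{-1}+\frac14<1$. \qed

\section{Proof of Theorem~\ref{th:lip}}\label{app:lip}
Let $\xi$ be standard normal with density $\varphi$, and define
\[
Q(x)=\mathbb P(\xi>x),\quad \psi(x)=\E(\xi-x)_+=\varphi-xQ,\quad V(x)=\operatorname{Var}(\xi-x)_+=Q-x\psi-\psi^2 .
\]
Put $\rho=Q^2/V<1$ and $\tau=\psi/Q$. Write $h_n=\sqrt{2C_n}$ and $x_n=-m_n/h_n$. Since $\G$ is positively homogeneous, $x_{n+1}$ and $h_{n+1}/h_n$ are continuous functions of $(x_n,\delta,y/h_n,\Sigma_\eta/h_n^2)$. When the last three arguments vanish,
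\[
x_{n+1}=F(x_n),\qquad F=\frac{x+\rho\tau}{\sqrt{2(1-\rho)}},\qquad \frac{h_{n+1}^2}{h_n^2}=2(1-\rho(x_n)).
\]

By log-concavity of $\varphi$, the mean residual life $\tau$ decreases and the hazard rate $\varphi/Q$ increases. We claim that $\rho$ decreases on $[\frac34,\infty)$. The function $\psi/\varphi=\int_0^\infty te^{-xt-t^2/2}dt$ is log-convex, so its logarithmic derivative on $[0,\infty)$ is at least its value $-\sqrt{\pi/2}>-1.26$ at zero. Also $\varphi/Q>1.32$ on $[\frac34,\infty)$. Therefore
\[
\frac{V'}{(Q^2)'}=(1-Q)\,\frac{\psi/\varphi}{Q}
\]
increases there. Both $V$ and $Q^2$ vanish at infinity, so $V/Q^2$ increases by the monotone form of l'H\^opital's rule. This proves the claim.

To four decimals, $\rho(0.75)=0.4625$, $\rho(1.1)=0.3318$, $\tau(0.75)=0.5788$ and $\tau(1.1)=0.5058$. Monotonicity gives
\begin{align*}
\frac{0.75+0.33\cdot0.5}{\sqrt{1.34}}&\le F\le\frac{1.1+0.47\cdot0.58}{\sqrt{1.06}}&&\text{on }[0.75,1.1],\\
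\frac{1.1}{\sqrt2}&\le F\le\frac{2+0.34\cdot0.51}{\sqrt{1.32}}&&\text{on }[1.1,2].
\end{align*}
Thus $F$ maps $U=[0.75,2]$ into $[0.77,1.9]$, and $2(1-\rho)>1.07$ on $U$. Moreover $F(0)=0.801\ldots$ lies in the interior of $U$.

By uniform continuity we may fix $\delta>0$, independent of $y$ and $\Sigma_\eta$, with two properties for all large $h_n$. First, $x_n\in U$ implies $x_{n+1}\in U$ and $h_{n+1}^2\ge1.05h_n^2$. Second, $x_n$ close to zero implies $x_{n+1}\in U$ and $h_{n+1}\ge h_n/2$. For fixed $m_0$ and large $C_0$, the second property applies at $n=0$ and the first applies ever after. Hence $h_n$ grows exponentially and $m_n\le-0.75h_n$ for $n\ge1$. \qed

\section{Proof of Theorem~\ref{th:uki}}\label{app:uki}
From \eqref{eq:uki}, completing the square and the Woodbury formula give, respectively,
\begin{align}
\xi^TH_{n+1}\xi&=2\min_\lambda\bigl(\|D^T\xi-A^T\lambda\|^2+\|B^T\lambda\|^2+\lambda^T\Gamma\lambda\bigr),\label{eq:var}\\
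H_{n+1}^{-1}&=\tfrac12\bigl(H_n^{-1}+J^T(BB^T+\Gamma)^{-1}J\bigr),\qquad J=AD^{-1}.\label{eq:ukiinfo}
\end{align}
In particular $0\prec H_{n+1}\preceq2H_n$.

\subsection{The Enclosure Inequality}
Define $a_j,b_j$ by $f(m_n\pm D_j)-f(m_n)=\pm a_j+b_j$. Then $A=MD+wa^T$ and $B=wb^T$, and $b_j\ge0$ by convexity. Put
\[
z=D^{-1}(\theta_*-m_n),\qquad \gamma=\frac1{w^T\Gamma^{-1}w},\qquad R_n=(y-\G(m_n))^TS^{-1}(y-\G(m_n)),
\]
so that $Z_n=\|z\|^2$.

\begin{lemma}\label{lem:enc}
If $\sum_{j\le k}|z_j|\le1$, then
\[
2Z_{n+1}+R_n\le Z_n+\frac{\|b\|^2}{\|b\|^2+\gamma}\sum_{j\le k}z_j^2 .
\]
\end{lemma}
\begin{proof}
The function $\phi(\zeta)=f(m_n+D\zeta)-f(m_n)-a^T\zeta$ is convex. It depends only on $\zeta_1,\dots,\zeta_k$, because $D$ is lower triangular. It vanishes at $0$ and equals $b_j$ at plus and minus the $j$th unit vector. Jensen's inequality gives $\phi(\pm z)\le\sum_{j\le k}|z_j|b_j$. Since also $\phi(z)+\phi(-z)\ge0$,
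\begin{equation}\label{eq:jensen}
\phi(z)^2\le\Bigl(\sum_{j\le k}|z_j|b_j\Bigr)^2\le\|b\|^2\sum_{j\le k}z_j^2 .
\end{equation}

We have $y-\G(m_n)=Az+\phi(z)w$. The least-norm solution of $[B\ \ \Gamma^{1/2}]\zeta'=\phi(z)w$ satisfies
\[
\|\zeta'\|^2=\phi(z)^2\,w^T(\|b\|^2ww^T+\Gamma)^{-1}w=\frac{\phi(z)^2}{\|b\|^2+\gamma}.
\]
Set $\zeta=(z,\zeta')$, $X=[D\ \ 0\ \ 0]$ and $Y=[A\ \ B\ \ \Gamma^{1/2}]$. Then $X\zeta=\theta_*-m_n$, $Y\zeta=y-\G(m_n)$ and $YY^T=S$. Let $\Pi=\I-Y^TS^{-1}Y$, an orthogonal projection. By \eqref{eq:uki},
\[
\theta_*-m_{n+1}=X\Pi\zeta,\qquad H_{n+1}=2(X\Pi)(X\Pi)^T,\qquad \|\Pi\zeta\|^2=\|\zeta\|^2-R_n .
\]
For a matrix $L$ of full row rank, $L^T(LL^T)^{-1}L$ is an orthogonal projection. Applying this with $L=X\Pi$ to the vector $\Pi\zeta$ gives $2Z_{n+1}\le\|\zeta\|^2-R_n$. Now use \eqref{eq:jensen}.
\end{proof}

If $Z_n\le1/k$, the hypothesis of the lemma holds by Cauchy--Schwarz. By induction, for all $n\ge n_0$,
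\begin{equation}\label{eq:lyap}
Z_{n+1}\le\Bigl(1-\frac{\gamma}{2(\gamma+\|b\|^2)}\Bigr)Z_n-\frac12R_n .
\end{equation}
This proves (i) and shows that $\sum_nR_n<\infty$.

\subsection{A Normal Form}\label{app:normal}
The UKI commutes with invertible affine changes of the data, with $\Sigma_\eta$ transformed accordingly. It also commutes with $\theta\mapsto T(\theta-\theta_*)$ for invertible lower triangular $T$. Indeed, $TD$ is the Cholesky factor of $TH_nT^T$ up to the signs of its columns, and the sigma points come in opposite pairs. These changes preserve $Z_n$, $R_n$ and the eigenvalues of $C_*^{-1}C_n$.

The space $\{q:Mq\in\R w\}$ has dimension at least one. The map $\G$ sends it continuously and injectively into a line, so its dimension is exactly one. Write $Mq=\lambda_0w$ and $\theta-\theta_*=tq+(0,x)$ with $x\in\R^{N_\theta-1}$. By item 2, passing to $(t,x)$ is a lower triangular change of variables. Moreover
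\[
\G(\theta)-y=\bigl(f(\theta)-f(\theta_*)+\lambda_0t\bigr)w+M(0,x).
\]
The vector $w$ and the last $N_\theta-1$ columns of $M$ form a basis, since $M(0,x)\in\R w$ forces $x=0$. We use this basis for the data, and rename the coefficient of $w$ as $f$. Then
\[
\G(t,x)=(f(t,x),x),\qquad \theta_*=0,\qquad y=0,\qquad f\text{ convex},\qquad f(0,0)=0 .
\]
The numbers $b_j$ are unchanged, and $a_j$ now refers to the new $f$. Each $f(\cdot,x)$ is injective, hence strictly monotone. The sign of $f(1,x)-f(0,x)$ is constant by continuity. Replacing $q$ by $-q$ if needed, we may assume that $f$ is strictly increasing in $t$.

Write $m_n=(t_n,x_n)$ and $D_1=(h_n,\beta)$, so that $h_n^2=(H_n)_{11}$. The other columns of $D$ have zero first coordinate. Let
\[
u_+=f(m_n+D_1)-f(m_n)=a_1+b_1,\qquad u_-=f(m_n)-f(m_n-D_1)=a_1-b_1 .
\]
When $N_\theta=1$, the variable $x$ is absent and $\beta=0$.

\subsection{Proof of (ii)}
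In this subsection constants may depend on the orbit, but not on $n$.

\emph{Step 1: the linear components.} Taking $\lambda=\xi$ with zero first coordinate in \eqref{eq:var} shows that the $x$-blocks satisfy
\begin{equation}\label{eq:xx}
(H_n)_{xx}\preceq2\Gamma_{xx}\qquad(n\ge1).
\end{equation}
So $\beta$ and the columns $D_j$ with $j\ge2$ are bounded, and $S_{xx}\preceq3\Gamma_{xx}$. From $R_n\ge(\lambda^T\G(m_n))^2/(\lambda^TS\lambda)$, valid for all $\lambda\neq0$, we get
\begin{equation}\label{eq:Rlower}
R_n\ge\frac{\|x_n\|^2}{3\|\Gamma\|},\qquad R_n\ge\frac{f(m_n)^2}{S_{11}} .
\end{equation}
In particular $x_n\to0$. It remains to bound $h_n$.

\emph{Step 2: growth of $h_n$ in one step.} Let $E=1+|f(m_n)|$. Item 3 of Assumption~\ref{as} and monotonicity in $t$ give a constant $K$ with
\begin{gather}
|a_j|+|b_j|\le KE\quad(j\ge2),\qquad |f(t_n,x_n\pm\beta)-f(m_n)|\le KE\|\beta\|,\label{eq:side}\\
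u_\pm\ge-KE\|\beta\| .\label{eq:ulower}
\end{gather}
In \eqref{eq:var} take $\xi=(1,0)$ and $\lambda=h_n(\sigma,\kappa\beta)$, where $\sigma\in\R$ and $\kappa>0$. With $P=1-\kappa\|\beta\|^2$,
\[
\frac{h_{n+1}^2}{h_n^2}\le(P-\sigma u_+)^2+(P-\sigma u_-)^2+K_1\bigl(\sigma^2E^2+\kappa^2\|\beta\|^2\bigr).
\]
Here $K_1\ge1$ does not depend on $\sigma$ or $\kappa$. Fix $\kappa$ so small that $K_1\kappa\le\frac12$ and $P\ge\frac12$ for all $n$. Put $W=u_+^2+u_-^2+K_1E^2$. Minimizing over $\sigma$ and using $P^2\le P$ gives
\begin{equation}\label{eq:growth}
\frac{h_{n+1}^2}{h_n^2}\le1-\frac\kappa2\|\beta\|^2+P^2\,\frac{K_1E^2-2u_+u_-}{W}.
\end{equation}
By \eqref{eq:ulower}, $-2u_+u_-\le2KE\|\beta\|\sqrt W$. Young's inequality gives
\begin{equation}\label{eq:young}
\frac{2KE\|\beta\|}{\sqrt W}\le\frac\kappa2\|\beta\|^2+\frac{2K^2E^2}{\kappa W}.
\end{equation}
Hence, with $K_2=K_1+2K^2/\kappa$,
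\begin{equation}\label{eq:growth2}
h_{n+1}^2/h_n^2\le1+K_2E^2/W .
\end{equation}

\emph{Step 3: the case $|t_n|>1$.} We have $f(-1,0)<0<f(1,0)$ and $x_n\to0$. By monotonicity, $|f(m_n)|$ is bounded away from zero for all large $n$ with $|t_n|>1$. Also, $S_{11}=\|a\|^2+\|b\|^2+\Gamma_{11}$ is at most a constant times $W$, by \eqref{eq:side}. So \eqref{eq:Rlower} and \eqref{eq:growth2} give $h_{n+1}^2\le(1+K_3R_n)h_n^2$.

\emph{Step 4: the case $|t_n|\le1$.} Now $E$ is bounded. By compactness there is $c_0>0$ with $f(t+1,x)-f(t,x)\ge c_0$ for $|t|\le2$ and all the points $x=x_n\pm\beta$. Let $h_n\ge1$. Using \eqref{eq:side}, with convexity for $u_+$ and monotonicity for $u_-$, we find
\[
u_+\ge c_0h_n-KE\|\beta\|,\qquad u_-\ge c_0-KE\|\beta\| .
\]
For large $h_n$ we have $u_+>0$, and so $-2u_+u_-\le-2c_0u_++2KE\|\beta\|\sqrt W$. By \eqref{eq:growth}, \eqref{eq:young} and $P^2\ge\frac14$,
\[
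\frac{h_{n+1}^2}{h_n^2}\le1+\frac{K_2E^2-c_0u_+/2}{W}.
\]
Thus there is $\bar h$ such that $h_n\ge\bar h$ implies $h_{n+1}\le h_n$.

\emph{Step 5: conclusion.} Always $h_{n+1}^2\le2h_n^2$. Steps 3 and 4 therefore show that, for large $n$,
\[
\max\{h_{n+1}^2,2\bar h^2\}\le(1+K_3R_n)\max\{h_n^2,2\bar h^2\}.
\]
Since $\sum_nR_n<\infty$, the sequence $h_n$ is bounded, and so is $H_n$ by \eqref{eq:xx}. As $\|m_n\|^2\le\|H_n\|Z_n$, all sigma points stay in a bounded set, and $\|b\|$ is bounded. By \eqref{eq:lyap}, $Z_n$ decays exponentially, and hence so does $m_n$.

\subsection{Proof of (iii)}
Now constants are independent of $\epsilon\le1$ and of the initial condition, while the meaning of ``large $n$'' may depend on both. For large $n$ we have $\|m_n\|\le\epsilon$. By \eqref{eq:xx}, $\beta$ and the columns $D_j$ with $j\ge2$ are $\mathcal O(\epsilon)$. Since $f$ is locally Lipschitz, $a_j$ and $b_j$ are $\mathcal O(\epsilon)$ for $j\ge2$. Taking $\lambda=h_n(\sigma,0)$ in \eqref{eq:var} and minimizing over $\sigma$ gives
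\begin{equation}\label{eq:small}
\frac{h_{n+1}^2}{h_n^2}\le1+\frac{K_4\epsilon^2-2u_+u_-}{u_+^2+u_-^2+K_4\epsilon^2}.
\end{equation}

Let $s_0=-f(-1,0)>0$. By convexity, $f(t,0)\ge s_0t$ and $f(-t,0)\le-s_0t$ for $0\le t\le1$. If $L\epsilon\le1$ and $h_n\ge L\epsilon$, monotonicity and local Lipschitz continuity give $u_\pm\ge(s_0L-K_5)\epsilon$, with $K_5$ independent of $L$. Fix $L$ with $s_0L-K_5\ge\sqrt{K_4}$, and let $\epsilon\le1/L$. The numbers $u_\pm$ are bounded along the orbit. So whenever $h_n\ge L\epsilon$, the right side of \eqref{eq:small} is at most an orbit-dependent number less than one. It follows that $h_n\le\sqrt2L\epsilon$ for all large $n$.

All sigma points are then $\mathcal O(\epsilon)$. Let $J_*=d\G(0)$, which is invertible because $\partial_tf(0)\ge s_0$. Differentiability gives $A=J_*D+o(\epsilon)$ and $B=o(\epsilon)$. Hence the vectors
\[
(D^T\xi-A^T\lambda,\ B^T\lambda,\ \Gamma^{1/2}\lambda)\quad\text{and}\quad(D^T(\xi-J_*^T\lambda),\ 0,\ \Gamma^{1/2}\lambda)
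\]
differ in norm by at most $\delta\|\Gamma^{1/2}\lambda\|$, where $\delta=o(1)$. If $d\G$ is Lipschitz near $0$, then $\delta=\mathcal O(\epsilon)$. Put $H_*^{-1}=J_*^T\Gamma^{-1}J_*=(2c^2C_*)^{-1}$. By \eqref{eq:var}, and by \eqref{eq:ukiinfo} for the linear map $J_*$,
\[
\frac{H_n^{-1}+H_*^{-1}}{2(1+\delta)^2}\preceq H_{n+1}^{-1}\preceq\frac{H_n^{-1}+H_*^{-1}}{2(1-\delta)^2}.
\]
For small $\delta$, iterating these bounds shows that all limit points of the eigenvalues of $H_*^{-1}H_n$ lie in $[2(1-\delta)^2-1,\ 2(1+\delta)^2-1]$. This proves (iii).

\subsection{Arbitrary Initial Conditions for One Parameter}
Let $N_\theta=1$, and suppose that \eqref{eq:enter} fails, so that $|t_n|>h_n$ for all $n$. The mean update is
\[
t_{n+1}=t_n-g_nf(t_n),\qquad g_n=\frac{h_na}{a^2+b^2+\Gamma}\in\Bigl(0,\frac{h_n}a\Bigr).
\]
If $t_n<0$, then $t_{n+1}>t_n$. If $t_n>h_n$, convexity gives $a/h_n\ge u_-/h_n\ge f(t_n)/t_n$. Then $0<t_{n+1}<t_n$, and so $t_{n+1}>h_{n+1}$ by our supposition. The sequence $t_n$ is therefore either negative and increasing, or eventually positive and decreasing. It has a finite limit $t_\infty$, and $h_n$ is bounded.

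Local Lipschitz continuity of $f$ bounds $J=a/h_n$. By \eqref{eq:ukiinfo}, $h_n$ is bounded away from zero. By compactness and strict monotonicity of $f$, so is $g_n$. Hence $f(t_\infty)=0$ and $t_\infty=0$, which contradicts $|t_n|>h_n$. \qed

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}
Let $\ell\in[1,\infty]$ be the upper end of the support of $\mu$, and let $p=\mu(\{\ell\})$. We read $p\ell^2$ as zero when there is no such atom, including when $\ell=\infty$. Symmetry and unit variance give $p\ell^2\le\frac12$, with equality only for $\mu=\mu_\ell$.

\emph{A necessary condition for stability.} Let $\G=\exp$, and put $\phi_h(z)=e^{hz}/\|e^{hz}\|_{L^2(\mu)}$. Dropping $\Sigma_\nu$ from $C^{pp}$ gives
\[
C_{n+1}\ge\alpha C_n\bigl(1-\rho(\sqrt{\alpha C_n})\bigr),\qquad \rho(h)=\frac{(\int z\phi_h\,d\mu)^2}{\int(\phi_h-\bar\phi_h)^2d\mu}.
\]
Here $\bar\phi_h=\int\phi_h\,d\mu$ for a standard scheme and $\bar\phi_h=\phi_h(0)$ for a centered one. As $h\to\infty$, we have $\phi_h(z)\to0$ for every $z<\ell$. If $p=0$, the unit vectors $\phi_h$ therefore tend weakly to zero in $L^2(\mu)$. If $p>0$, they tend in norm to $p^{-1/2}\mathbf 1_{\{\ell\}}$. In both cases
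\[
\rho(h)\to\rho_\infty=\begin{cases}p\ell^2/(1-p)&\text{(standard)},\\ p\ell^2&\text{(centered)}.\end{cases}
\]
If $\alpha(1-\rho_\infty)>1$, then $C_n$ grows geometrically from all large $C_0$. So stability requires
\begin{equation}\label{eq:nec}
1-1/\alpha\le\rho_\infty .
\end{equation}

\emph{Part (i).} By \eqref{eq:nec} we have $p>0$ and $\ell<\infty$. The moment conditions give $(2j+1)!!\le\ell^2(2j-1)!!$ and $2p\ell^{2j}\le(2j-1)!!$. Thus $\ell^2\ge2j+1\ge3$, $p\le\frac16$, and
\[
\rho_\infty\le\frac65\,p\ell^2\le\frac35\,\frac{(2j-1)!!}{(2j+1)^{j-1}} .
\]
The second inequality in \eqref{eq:barrier} follows from $(2j-1)!!\le j^j$. For $j=2$ the first bound is $\frac9{25}<\frac12$.

\emph{Part (ii).} Sufficiency follows from Theorem~\ref{th:uki}. For necessity, take $\G(\theta)=L(\max\{\theta,0\}+\delta\theta)$ with $L,\delta>0$. Let $m_0=0$ and $C_0=1/\alpha$, so that $C^{\theta p}=L(\frac12+\delta)>0$.

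If the scheme is standard and $\theta_*=0$, then $\widehat y>0=y$, and $m_1\ne\theta_*=m_0$. An enclosing scheme must therefore be centered, and then
\[
C^{pp}=\tfrac12L^2\bigl((1+\delta)^2+\delta^2\bigr)+\Sigma_\nu .
\]
Now take $\theta_*=-\sqrt{r/\alpha}$, so that $y=L\delta\theta_*$. Letting $L\to\infty$ and $\delta\to0$ gives $m_1\to0$ and $C_1\to\frac12$. The enclosure inequality becomes $2\theta_*^2\le\alpha\theta_*^2$, so $\alpha\ge2$. Together with \eqref{eq:nec},
\[
\tfrac12\le1-1/\alpha\le p\ell^2\le\tfrac12 .
\]
Hence $\alpha=2$ and $\mu=\mu_\ell$. \qed

\section{Proof of Theorem~\ref{th:bench}}\label{app:bench}
The direction $q=(-1,0)$ satisfies \eqref{eq:amp}, and $v_0=1>v_*(2)$. Theorem~\ref{th:exact} gives the claim about the exact iteration.

For the UKI, Assumption~\ref{as} holds with $k=1$, and $c^2=2$. Put $Y=224/15$, $t=-\theta_1-\log Y$ and $x=\theta_2-104.4$. Multiplying the data by the inverse of the matrix in \eqref{eq:bench} gives the normal form
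\[
f(t,x)=Y(e^t-1),\qquad \Gamma=\begin{bmatrix}512/45&-128/75\\-128/75&8/25\end{bmatrix},\qquad \gamma=\frac{\Gamma_{11}}5 .
\]

\emph{The mean.} Initially $m_0=(-\log Y,-104.4)$, $D=\diag(2,20)$, $A=\diag(\sinh2,20)$ and $B=\diag(\cosh2-1,0)$. One step of \eqref{eq:uki} gives, to four decimals,
\[
m_1=\begin{bmatrix}0.5400\\0.6791\end{bmatrix},\qquad H_1=\begin{bmatrix}4.7273&-0.7694\\-0.7694&0.4586\end{bmatrix}.
\]
Thus $Z_1<1.85$ and $z_1^2=t_1^2/h_1^2<0.07$. Lemma~\ref{lem:enc} gives $Z_2<0.96$. By Theorem~\ref{th:uki}, $H_n$ is bounded and $m_n\to0$ exponentially.

\emph{The covariance.} Write $a=Ye^t\sinh h$ and $b=Ye^t(\cosh h-1)$. Put $J=\diag(a/h,1)$ and $\Gamma_b=\Gamma+\diag(b^2,0)$. Equation \eqref{eq:ukiinfo} becomes
\begin{equation}\label{eq:avg}
H_{n+1}^{-1}=\tfrac12\bigl(H_n^{-1}+\Lambda(t_n,h_n)^{-1}\bigr),\qquad \Lambda(t,h)=J^{-1}\Gamma_bJ^{-1}.
\end{equation}
Note that $a^2-b^2=4Y^2e^{2t}\sinh^2(h/2)$. At $t=0$ this equals $\Gamma_{11}$ exactly when
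\[
h=h_\infty:=2\operatorname{arsinh}\bigl(\sqrt{\Gamma_{11}}/(2Y)\bigr)\approx0.2254 .
\]
Set $H_\infty=\Lambda(0,h_\infty)$, so that $(H_\infty)_{11}=h_\infty^2$. Taking $\xi=(1,0)$ in \eqref{eq:var} and minimizing over $\lambda=(\lambda_1,0)$ gives
\[
\frac{h_{n+1}^2}{h_n^2}\le1+\frac{\Gamma_{11}-(a^2-b^2)}{a^2+b^2+\Gamma_{11}} .
\]
For large $n$ the right side is uniformly less than one when $h_n\ge0.226$. So eventually $h_n\le0.226\sqrt2<0.32$.

We use Thompson's metric~\cite{Tho}, $d(X,X')=\min\{\delta\ge0:e^{-\delta}X'\preceq X\preceq e^\delta X'\}$, which is invariant under inversion. Let $t=0$, $0<h\le0.32$ and $\zeta=J^{-1}\xi$. Then
\[
h\,\partial_h(\xi^T\Lambda\xi)=-2(h\coth h-1)\,\zeta_1(\Gamma_b\zeta)_1+2hab\,\zeta_1^2 .
\]
Cauchy--Schwarz gives $\zeta_1^2\le\xi^T\Lambda\xi/(\gamma+b^2)$ and $(\Gamma_b\zeta)_1^2\le(5\gamma+b^2)\,\xi^T\Lambda\xi$. Since $0\le h\coth h-1\le h^2/3$,
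\[
|h\,\partial_h\log(\xi^T\Lambda\xi)|\le\frac{2\sqrt5}{3}h^2+\frac{2hab}{\gamma}\le0.16+1.06<1.3 .
\]
Let $\delta_n=d(H_n,H_\infty)$, so that $|\log(h_n/h_\infty)|\le\delta_n/2$. The matrix $\Lambda$ is smooth and positive definite up to $h=0$. For large $n$ we therefore have $d(\Lambda(t_n,h_n),H_\infty)\le0.65\,\delta_n+K|t_n|$. Inserting this in \eqref{eq:avg}, and using convexity of $s\mapsto1/s$ for the lower bound, gives
\[
e^{\delta_{n+1}}\le\tfrac12\bigl(e^{\delta_n}+e^{0.65\delta_n+K|t_n|}\bigr).
\]
In particular $\delta_{n+1}\le\delta_n+K|t_n|$, so $\delta_n$ is bounded. Since $e^{0.65\delta}-1\le0.65(e^\delta-1)$,
\[
e^{\delta_{n+1}}-1\le0.825\,(e^{\delta_n}-1)+K'|t_n| .
\]
Hence $H_n\to H_\infty$ exponentially. Expressing $H_\infty/4$ in the original coordinates gives the stated $C_\infty$. \qed

\end{document}
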